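# UNDECIDABILITY OF STABLE STRONG UNIQUENESS IN COUNTABLE LINEAR SEMI-INFINITE PROGRAMS WITH UNBOUNDED COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Under a local boundedness condition on the constraints (LUB), the strong Slater and Extended Nürnberger conditions characterize the persistence of a strongly unique solution of a linear semi-infinite program under small uniform perturbations. We prove that no algorithmically checkable characterization exists without LUB. We consider finitely many families of constraints, each indexed by the natural numbers. When the coefficients are rational polynomials in the index, persistence is $\Sigma^0_2$-complete, so neither it nor its failure is semidecidable. This holds in a fixed dimension, under the strong Slater condition, and with the nominal solution known. In contrast, consistency, full dimensionality, optimality, uniqueness and strong uniqueness are decidable without any constraint qualification, even for rational exponential polynomials with positive rational bases. In this larger class they are TOWER-complete, and so cannot be decided in elementary time.

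## 1. INTRODUCTION

This paper deals with linear semi-infinite programming (LSIP) problems of the form

$$
P:\ \operatorname{Inf}\ c'x\quad\text{s.t.}\quad p_j(x,t):=a_j(t)'x-b_j(t)\ge 0,\quad (j,t)\in T:=\{1,\dots,k\}\times\mathbb N, \tag{1.1}
$$

where $x\in\mathbb R^n$ and $\mathbb N=\{0,1,\dots\}$. We write $\sigma$ for the constraint system, $F$ for its solution set and $F^*$ for the optimal set. The constraints with the same $j$ form a *family*, and a family that does not depend on $t$ is an *ordinary constraint*. The system satisfies the *strong Slater* (SS) condition if $\inf_{j,t}p_j(\widehat x,t)>0$ for some $\widehat x$. A point $\overline x\in F$ is a *strongly unique* solution if, for some $\alpha>0$, $c'(x-\overline x)\ge\alpha\|x-\overline x\|$ on $F$.

We identify $P$ with $\pi=(a,b,c)$ and measure perturbations by

$$
d(\pi_1,\pi_2):=\max\Big\{\|c^1-c^2\|,\ \sup_{(j,t)\in T}\big\|(a^1_j(t),b^1_j(t))-(a^2_j(t),b^2_j(t))\big\|\Big\}. \tag{1.2}
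$$

The perturbed coefficient functions are arbitrary. The set of problems having a strongly unique solution is denoted by $\Pi_{SU}$.

Goberna, Lancho, Todorov and Vera de Serio [5] study what can be learned from the data when the gradients $a_j(t)$ are unbounded. Their usual hypotheses are the first two items of the following list, and the other five are among their questions. Here $\overline x$ is a given feasible point.

- (Q1) Is $\sigma$ consistent?
- (Q2) Is $\sigma$ SS?
- (Q3) Is $\dim F=n$?
- (Q4) Is $\overline x$ optimal?
- (Q5) Is $\overline x$ the unique optimal solution?
- (Q6) Is $\overline x$ a strongly unique solution?
- (Q7) Is strong uniqueness stable, i.e., is $\pi\in\operatorname{int}\Pi_{SU}$?

Their answers rest on a local condition. The system is *locally upper bounded* (LUB) at $\overline x$ if, for some ball centered at $\overline x$, the constraints that vanish somewhere on the ball have bounded gradients. Let $A(\overline x)$ be the set of *implicit active constraints*, formed by the vectors $a$ such that $(a,a'\overline x)$ lies in the closure of $\{(a_j(t),b_j(t)):(j,t)\in T\}$. The *Extended Nürnberger* (EN) condition asks that $c$ belong to the cone generated by some $n$ vectors of $A(\overline x)$, and to the interior of every such cone that contains it. By [5, Theorem 3], if $\sigma$ is SS and is LUB at the unique solution $\overline x$, then (Q7) is equivalent to EN at $\overline x$. Earlier characterizations of this kind concern continuous data on compact index sets ([12], [3]) or bounded gradients ([8]). Example 7 of [5] shows that the equivalence fails without LUB.

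Our purpose is to determine what can be decided when LUB is dropped. The nominal data must then be given in finite terms. We say that $\pi$ has *exponential polynomial data* if $c$ is rational and each coefficient function is a rational linear combination of *monomials* $t^i\rho^t$, with $i\in\mathbb N$ and $\rho$ a positive rational. It has *polynomial data* if only $\rho=1$ occurs. After reindexing, Examples 4–7 of [5] have polynomial data. A point $\overline x$ given as part of the input is always rational.

The main result (Theorem 4) is that (Q7) is undecidable for polynomial data, even in a fixed dimension, under SS, and when the origin is known to be the strongly unique solution. More precisely, it is $\Sigma^0_2$-complete. Hence stability cannot be characterized by the existence of a finite, algorithmically checkable certificate. Nor can it be characterized by the absence of a finite, algorithmically checkable forbidden configuration, as in Nürnberger-type conditions. Under LUB at the solution, the same question is decidable (Proposition 3).

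The other six questions are decidable for all exponential polynomial data, with no constraint qualification (Theorem 1). However, in this class none of them can be decided in time bounded by a fixed tower of exponentials (Theorem 2). This lower bound is unconditional. For (Q1)–(Q3) it holds for systems in which a violated constraint can be found in polynomial time.

Karush-Kuhn-Tucker conditions for arbitrary index sets are available under Slater-type assumptions (see [4] for recent ones), but they are not decision procedures. The polynomial equivalence of separation and optimization [7] requires a priori size bounds, which are absent here. For constraints generated by the powers of a matrix, Ahmadi and Günlük [1] prove that testing the feasibility of a point is NP-hard, and they give a polynomial algorithm under contraction and boundedness assumptions. Tarasov and Vyalyi [16] simulate monotone arithmetic circuits by primal and dual semidefinite programs. We use that idea in Section 4, where the circuits also divide and exponentiate. Hilbert's tenth problem is applied in [9] to orbits of linear maps with semialgebraic initial sets. It would also make the feasibility of a point undecidable in (1.1) if many integer indices were allowed in one family. With a single index the nominal problem is decidable, and the undecidability comes from the perturbations. Our construction needs a discrete index and a large, though fixed, dimension and degree.

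We use the following notation. The open ball of center $x$ and radius $\delta$ is $B(x,\delta)$, the affine hull and the relative interior are $\operatorname{aff}$ and $\operatorname{ri}$, and $D(F,\overline x)$ is the cone of feasible directions. A *generalized polyhedron* is a set given by finitely many weak or strict linear inequalities with rational coefficients. The length of the input is $L$, with rationals written in binary and the exponents $i$ in unary. We put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$. The class TOWER consists of the problems decidable in time $\operatorname{tow}(e(L))$ for some elementary function $e$. Problems that are complete for it under elementary reductions have no elementary-time algorithm [13]. A set is in $\Sigma^0_2$ if it has the form $\{i:\exists u\,\forall v\,R(i,u,v)\}$ with $R$ decidable. Neither a $\Sigma^0_2$-complete set nor its complement is recursively enumerable [15].

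Section 2 introduces the constraints that replace $A(\overline x)$ in the absence of LUB. Section 3 uses them to decide (Q1)–(Q6), and Section 4 gives the matching lower bound. Section 5, which does not depend on Section 4, is devoted to stability.

## 2. IMPLICIT CONSTRAINTS AT INFINITY

In this section the data are exponential polynomials. The monomials are totally ordered by growth, and we write

$$
p_j(x,t)=\sum_\mu \ell_{j\mu}(x)\,\mu(t),
$$

with the fastest monomial first and each $\ell_{j\mu}$ affine. Consider the convex set

$$
F_\infty:=\{x:\ p_j(x,t)\ge0\text{ for all }j\text{ and all sufficiently large }t\}\supset F .
$$

A point $x$ belongs to $F_\infty$ if and only if, for each $j$, the first nonzero number $\ell_{j\mu}(x)$, if there is one, is positive. Thus $F_\infty$ is a finite union of generalized polyhedra. Eventual nonnegativity is used in a similar way in the termination analysis of linear loops [17].

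Let $\Lambda\neq\emptyset$ be an affine manifold, and fix a norm on the space of affine functions on $\Lambda$. Let $\ell_j^\Lambda$ be the first $\ell_{j\mu}$ that does not vanish identically on $\Lambda$, or $0$ if there is none. We denote by $\Gamma(\Lambda)$ the set of the functions $g/\|g\|$, where $g$ runs over the nonzero restrictions to $\Lambda$ of all the $p_j(\cdot,t)$ and all the $\ell^\Lambda_j$.

**Lemma 1.** *(i) The set $\Gamma(\Lambda)$ is compact, and $\ell_j^\Lambda\ge0$ on $\Lambda\cap F_\infty$.*

*(ii) There is an absolute constant $C$ such that, if $x$ is rational of binary size $s$ and $t\ge2^{C(s+L)}$, then $p_j(x,t)$ has the sign of the first nonzero $\ell_{j\mu}(x)$, if there is one.*

**Proof:** (i) If $\ell_j^\Lambda=\ell_{j\mu}\ne0$, then $p_j(\cdot,t)/\mu(t)\to\ell_j^\Lambda$ on $\Lambda$. So $\Gamma(\Lambda)$ consists of finitely many convergent sequences and their limits, and the inequality follows by passing to the limit.

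(ii) The ratio of a smaller base to a larger one is at most $1-2^{-O(L)}$. Hence, for $t\ge 2^{O(L)}$, each monomial in the data is at most $1/t$ times any faster one. The quotients of the nonzero numbers $|\ell_{j\mu}(x)|$ are at most $2^{O(s+L)}$, so the first nonzero term dominates the sum of the others. $\square$

For $J\subset T$, let $F_J$ be the solution set of the constraints indexed by $J$. The next result is a theorem of the alternative that needs no qualification. Passing to the smallest relevant affine manifold is in the spirit of facial reduction [2].

**Proposition 1.** *Let $Q$ be a generalized polyhedron, given as part of the input. Then $F\cap Q=\emptyset$ if and only if*

$$
F_J\cap F_\infty\cap Q=\emptyset \tag{2.1}
$$

*for some $J\subset T$ with $|J|\le n+1$. The set $J$ can be chosen so that $t\le\operatorname{tow}(CL)$ for all $(j,t)\in J$, where $C$ is an absolute constant.*

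**Proof:** Clearly (2.1) implies $F\cap Q=\emptyset$. Let $C_N$ be the set of points of $F_\infty\cap Q$ that satisfy all the constraints with $t\le N$, and suppose that no $C_N$ is empty. These convex sets decrease, so they have the same affine hull $\Lambda$ for large $N$.

Enlarge $\Gamma(\Lambda)$ to a compact set $\Gamma$ by adding, after normalization, the constant function $1$ and the nonzero restrictions to $\Lambda$ of the affine functions defining $Q$. Any finitely many members of $\Gamma$ are nonnegative on $C_N$ for large $N$. They do not vanish identically on $\Lambda$, so they are positive on $\operatorname{ri}C_N$. Therefore $0\notin\operatorname{conv}\Gamma$, and some linear functional is positive on $\Gamma$. Being positive at $1$, it is a positive multiple of the evaluation at a point $x\in\Lambda$. The inequalities whose functions vanish on $\Lambda$ hold at $x$ because they hold on $C_N$. Thus $x\in F\cap Q$.

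Consequently, if $F\cap Q=\emptyset$, then (2.1) holds for a finite $J$. Take $J$ minimal. By Helly's theorem it has $r\le n+1$ elements. Order them so that their second components are $t_1\le\dots\le t_r$, and put $t_0=0$.

For $1\le i\le r$, minimality gives a point $x\in F_\infty\cap Q$ that satisfies the first $i-1$ constraints of $J$. The set of such points is a finite union of generalized polyhedra whose inequalities have size at most $L^{O(1)}(t_{i-1}+1)$. So $x$ can be taken rational, with a size bound of the same form [14, Chapter 10]. It violates one of the remaining constraints of $J$, and Lemma 1(ii) yields

$$
t_i\le 2^{L^{O(1)}(t_{i-1}+1)}.
$$

Since $r\le L+1$, the bound follows. $\square$

**Example 1.** Let $\sigma=\{tx_1\ge-1,\ tx_2\ge-1,\ t\in\mathbb N\}$ and $c=(1,1)$, essentially as in [5, Example 7]. Then $A(0_2)=\emptyset$, and no finite subsystem proves that $0_2$ is optimal. Nevertheless $F_\infty=\mathbb R^2_+$, so (2.1) holds for $Q=\{c'x<0\}$ with $J=\emptyset$.

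The same functions describe the tangent cone. The following is the counterpart of [5, Proposition 3], without SS or LUB.

**Proposition 2.** *If $\overline x\in F$ and $\Lambda=\operatorname{aff}F$, then*

$$
\operatorname{cl}D(F,\overline x)=\{u\in\Lambda-\overline x:\ g(\overline x+u)\ge0\text{ for all }g\in\Gamma(\Lambda)\text{ with }g(\overline x)=0\}.
$$

**Proof:** Every $g\in\Gamma(\Lambda)$ is nonnegative on $F$, which gives the inclusion $\subset$. Moreover, $g(\widehat x)>0$ for a fixed $\widehat x\in\operatorname{ri}F$.

Take $u$ in the right-hand side and put $u_\varepsilon=u+\varepsilon(\widehat x-\overline x)$, with $\varepsilon>0$. If $g(\overline x)=0$, then $g(\overline x+u_\varepsilon)>0$. Hence $g(\overline x)$ is bounded below by a positive number on the compact set $\{g\in\Gamma(\Lambda):g(\overline x+u_\varepsilon)\le0\}$. It follows that $\overline x+\lambda u_\varepsilon\in F$ for small $\lambda>0$. Now let $\varepsilon\to0$. $\square$

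## 3. APPLICATIONS TO CONSISTENCY AND OPTIMALITY

**Theorem 1.** *For exponential polynomial data, the question whether $F$ meets a given generalized polyhedron belongs to TOWER, and so do (Q1)–(Q6).*

**Proof:** For the first question, test (2.1) with all the indices $t\le\operatorname{tow}(CL)$, by linear programming on each piece of $F_\infty$. This settles (Q1).

For (Q2), apply the test to the system $p_j(x,t)\ge\varepsilon$, with $\varepsilon>0$ a new variable. For (Q3), require that $x,x+\varepsilon e_1,\dots,x+\varepsilon e_n\in F$ and $\varepsilon>0$, where the $e_i$ are the unit vectors. For (Q4), take $Q=\{c'x<c'\overline x\}$. For (Q5), take the $2n$ sets $\{c'x\le c'\overline x,\ \pm(x_i-\overline x_i)>0\}$.

The point $\overline x$ is strongly unique if and only if $c'u>0$ for every nonzero $u\in\operatorname{cl}D(F,\overline x)$. With $\Lambda=\operatorname{aff}F$, the function $\ell_j^\Lambda$ is the first $\ell_{j\mu}$ that is positive somewhere on $F$, so it can be found by the same test. By Lemma 1(ii), either all the constraints of a family are active at $\overline x$, or its active indices are smaller than $2^{O(L)}$. Thus the inequalities in Proposition 2 form a system with exponential polynomial data that can be written down and has size $2^{O(L)}$. Every sufficiently small $u\in\Lambda-\overline x$ is of the form $x^1-x^2$ with $x^1,x^2\in F$. So (Q6) reduces to $2n$ tests in the variables $(x^1,x^2)$, with the conditions $c'u\le0$ and $\pm u_i>0$. $\square$

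For comparison, we record the effect of the LUB condition.

**Proposition 3.** *For polynomial data that are LUB at $\overline x\in F$, (Q4)–(Q6) can be answered in polynomial time. If, in addition, $F^*=\{\overline x\}$, then (Q7) is decidable.*

**Proof:** If $a_j$ is not constant, then $\|a_j(t)\|\to\infty$, so only finitely many constraints of this family vanish somewhere on the ball given by LUB. If $a_j$ is constant and $b_j$ is not, then $p_j(\cdot,t)\to+\infty$ uniformly on that ball. Hence $F$ coincides near $\overline x$ with the polyhedron defined by the active constraints. These are ordinary constraints or correspond to integer roots of nonzero polynomials $p_j(\overline x,\cdot)$, so they can be listed in polynomial time. Linear programming then answers (Q4)–(Q6).

The set of coefficient vectors is closed, so $A(\overline x)$ is the finite set of active gradients, and EN can be checked by inspection. The SS condition is necessary for stability [6, Theorem 3.1] and is decidable. It remains to apply [5, Theorem 3]. $\square$

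## 4. THE COST OF CONSISTENCY AND OPTIMALITY TESTS

We show next that the tower in Theorem 1 cannot be avoided. Let $\theta(t)$ be $t^2$ or $2^t$, let $\Delta\theta(t)=\theta(t+1)-\theta(t)$, and let $\widehat\theta$ be the piecewise linear interpolant of $\theta$ at the natural numbers. By convexity, for $u\ge0$ and $w>0$,

$$
I_\theta(u,w):=w\,\widehat\theta(u/w)=\max_{t\in\mathbb N}\{\theta(t)w+\Delta\theta(t)(u-tw)\}.
$$

A *circuit* is a sequence of *gates* $i=1,\dots,m$. Each gate consists of a choice $\theta_i$ and two rational affine functions $u_i,w_i$ of $y_1,\dots,y_{i-1}$, with $w_i\equiv1$ when $\theta_i(t)=2^t$. Its value is

$$
y_i^*=I_{\theta_i}(u_i(y^*),w_i(y^*)),
$$

and we require $u_i(y^*)$ and $w_i(y^*)$ to be positive integers. The values are then positive integers too.

**Lemma 2.** *Given a Turing machine and $h\in\mathbb N$ in unary, one can construct in polynomial time a circuit with $y_m^*=4$ if the machine halts on the empty input within $\operatorname{tow}(h)$ steps, and $y_m^*=1$ otherwise.*

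**Proof:** For integers $a\ge0$ and $b\ge1$,

$$
a^2=I_{t^2}(a+1,1)-2a-1,\qquad 2^a=\tfrac12 I_{2^t}(a+1,1),
$$

$$
2\lfloor a/b\rfloor+3=I_{t^2}(a+b+1,b)-I_{t^2}(a+b,b).
$$

Products are obtained from squares. For $a,b\in\mathbb N$, the number $\lfloor(2a+2)/(a+b+2)\rfloor$ is the indicator of $a\ge b$. This gives $\max\{a-b,0\}$, and it lets us treat a zero divisor as a separate case.

By Mazzanti's theorem [11], every Kalmár elementary function is obtained by substitution from constants, projections, $a+b$, $\max\{a-b,0\}$, $ab$, $\lfloor a/b\rfloor$ and $2^a$. This applies to the indicator $\beta(\nu,s)$ of "machine number $\nu$ halts within $s$ steps". Compute $s=\operatorname{tow}(h)$ with $h$ gates, then $\beta(\nu,s)$ with a fixed number of gates, and finish with $I_{t^2}(\beta+1,1)$. $\square$

We associate with each gate the functions

$$
q_i(y,t):=y_i-\theta_i(t)w_i(y)-\Delta\theta_i(t)\big(u_i(y)-tw_i(y)\big)
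$$

and the index $t_i:=\lfloor u_i(y^*)/w_i(y^*)\rfloor$, so that $q_i(y^*,t_i)=0$. The constraints $q_i\ge0$ bound the gates only from below, and the circuit is not monotone. The next lemma provides an objective that makes all of them tight.

**Lemma 3.** *A circuit with $m$ gates can be extended in polynomial time to one with $M=4m+2$ gates such that, for $|\eta|\le1$, the unique numbers $\lambda_i$ satisfying*

$$
y_M-y_M^*+\eta(y_m-y_m^*)=\sum_{i=1}^M\lambda_i\,q_i(y,t_i)\quad\text{for all }y\in\mathbb R^M \tag{4.1}
$$

*are all at least $1$.*

**Proof:** Let the integer $K\ge4$ bound the sum of the absolute values of the coefficients of each $u_i$ and $w_i$, $i\le m$, constant terms included. Put $B_0=K$ and $B_{r+1}=2^{B_r}\ge B_r^2$.

All the new gates are exponential. Gates $m+1,\dots,3m+2$ compute $B_1,\dots,B_{2m+2}$, with $u_{m+1}=K$ and $u_i=y_{i-1}$ afterwards. For $r=1,\dots,m$, gate $3m+2+r$ has argument $y_{3m+1+r}+y_r$.

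Write $q_i(y,t_i)=(y_i-y_i^*)-\sum_{j<i}\kappa_{ij}(y_j-y_j^*)$. These functions are triangular, so (4.1) determines the $\lambda_i$. For $i\le m$, induction gives

$$
u_i(y^*),\,w_i(y^*)\le KB_{2i-2}\le B_{2i-1},\qquad y_i^*\le\theta_i(u_i(y^*))\le B_{2i}.
$$

For quadratic gates we used that $w\widehat\theta(u/w)\le\widehat\theta(u)$ when $w\ge1$. Hence, for $i\le m$,

$$
|\kappa_{ij}|\le K(t_i+2)B_{2m}\le B_{2m}^3=:\kappa,\qquad\text{while}\qquad B:=B_{2m+2}\ge B_{2m}^4\ge3\kappa+1 .
$$

Comparing coefficients in (4.1), we get $\lambda_M=1$ and $\lambda_i=2^{u_{i+1}(y^*)}\lambda_{i+1}\ge1$ for $m<i<M$. Put $\overline\lambda_r=\lambda_{3m+1+r}$ for $r=1,\dots,m+1$. Then $\overline\lambda_r\ge B\overline\lambda_{r+1}$, and

$$
\lambda_m=\overline\lambda_m+\eta,\qquad \lambda_r=\overline\lambda_r+\sum_{r<i\le m}\lambda_i\kappa_{ir}\quad(r<m).
$$

We claim that $|\lambda_r-\overline\lambda_r|\le\overline\lambda_r/2$ for $r\le m$. This is clear for $r=m$, and downward induction gives

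$$
|\lambda_r-\overline\lambda_r|\le\frac{3\kappa}2\sum_{r<i\le m}\overline\lambda_i\le\frac{3\kappa}{2(B-1)}\overline\lambda_r\le\frac{\overline\lambda_r}2 .
$$

Thus $\lambda_r\ge B/2\ge1$. $\square$

**Theorem 2.** *For exponential polynomial data, each of (Q1)–(Q6) is TOWER-complete. The lower bound needs only the monomials $1,t,t^2,2^t,t2^t$. Moreover:*

*(i) For (Q1)–(Q3), it holds for systems that either are inconsistent, or are SS, are LUB at every feasible point, and define a full dimensional polytope.*

*(ii) For (Q4)–(Q6), it holds for problems with a given SS point for which the origin is either strongly unique or not optimal.*

**Proof:** The bounded halting question of Lemma 2 and its complement are TOWER-complete, directly from the definition of the class. Take the circuit of Lemma 2, extended as in Lemma 3.

Introduce variables $\alpha,\beta\in\mathbb R^M$, and define affine functions $\lambda_i=\lambda_i(\alpha,\beta)$ and $v=v(\alpha,\beta)$ by the identity

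$$
\sum_{i=1}^M\big[\lambda_iy_i+\alpha_iu_i(y)+\beta_iw_i(y)\big]=y_M-v\quad\text{for all }y. \tag{4.2}
$$

Notice that $\lambda_i$ depends only on the $\alpha_j,\beta_j$ with $j>i$. Let $\sigma_0$ be the following system in $(y,\alpha,\beta)$, where $i=1,\dots,M$ and $t\in\mathbb N$:

$$
\begin{gathered}
q_i(y,t)\ge0,\qquad u_i(y)\ge0,\qquad 2w_i(y)\ge1,\\
\lambda_i\theta_i(t)+\alpha_it+\beta_i\ge0,\qquad 2\lambda_i\ge1,\qquad y_M\le v+1 .
\end{gathered} \tag{4.3}
$$

Let $\sigma_1$ be $\sigma_0$ together with $y_m\ge3$.

*Every solution of $\sigma_0$ satisfies $|y_m-y_m^*|\le1$.* By interpolation, $\lambda_i\widehat\theta_i(s)+\alpha_is+\beta_i\ge0$ for all real $s\ge0$. So the linear form with coefficients $(\lambda_i,\alpha_i,\beta_i)$ is nonnegative on

$$
C_i:=\{(z,u,w):u\ge0,\ w>0,\ z\ge I_{\theta_i}(u,w)\}.
$$

Evaluating (4.2) at $y^*$ gives $v\le y_M^*$. From (4.1) with $\eta=\pm1$ we obtain

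$$
|y_m-y_m^*|\le y_M-y_M^*\le1. \tag{4.4}
$$

In particular, $\sigma_1$ is inconsistent if $y_m^*=1$.

*The system $\sigma_0$ is SS.* For small $\varepsilon\ge0$, define $\widehat y_i=I_{\theta_i}(u_i(\widehat y),w_i(\widehat y))+\varepsilon$ for increasing $i$. For decreasing $i$, define

$$
\alpha_i=-\lambda_i\Delta\theta_i(t_i),\qquad \beta_i=\lambda_i\big(t_i\Delta\theta_i(t_i)-\theta_i(t_i)\big)+\varepsilon .
$$

When $\varepsilon=0$, we have $\widehat y=y^*$, and the $i$-th term of (4.2) is $\lambda_iq_i(y,t_i)$. Then $v=y_M^*$, and $\lambda_i\ge1$ by Lemma 3. So the ordinary constraints in (4.3) hold strictly for $\varepsilon=0$, and by continuity for small $\varepsilon>0$. The other constraints have slack at least $\varepsilon$, by the convexity of $\theta_i$. If $y_m^*=4$, the same argument shows that $\sigma_1$ is SS.

*The solution set of $\sigma_0$ is bounded.* By (4.1) with $\eta=0$ and (4.4), we have $0\le q_i(y,t_i)\le1$ for all $i$, and this bounds $y$. Fix $\widehat y$ as above, with $\varepsilon>0$. The point $(\widehat y_i,u_i(\widehat y),w_i(\widehat y))$ is interior to $C_i$. Hence there is $\delta>0$ such that, for every solution, the $i$-th term of (4.2) at $\widehat y$ is at least $\delta\|(\lambda_i,\alpha_i,\beta_i)\|$. These terms add up to $\widehat y_M-v\le\widehat y_M-y_M^*+1$, which bounds $(\alpha,\beta)$.

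In each nonconstant family of (4.3), the coefficient of the fastest monomial is $w_i(y)$, $1$ or $\lambda_i$, so it is positive at every solution. Thus all but finitely many constraints of these families hold strictly on a neighborhood of any solution. It follows that $\sigma_1$ is LUB at each solution, that its SS points are interior, and, by compactness, that its solution set is a polytope. This proves (i).

For (ii), write $\sigma_1$ as $\{a_j(t)'x\ge b_j(t)\}$ and consider

$$
\operatorname{Inf}\ s\quad\text{s.t.}\quad a_j(t)'x-b_j(t)r+s\ge0\ \text{ for all }(j,t),\qquad r+s\ge0 .
$$

The point $(x,r,s)=(0,0,1)$ is SS. If $\sigma_1$ has an SS point $\widehat x$, then $(\widehat x,1,-\varepsilon)$ is feasible for small $\varepsilon>0$, so the origin is not optimal.

Suppose instead that $\sigma_1$ is inconsistent, and let $(x,r,s)$ be feasible with $s\le0$. If $r>0$, then $x/r$ would solve $\sigma_1$. So $r=s=0$, and $x$ is a recession direction of the nonempty bounded solution set of $\sigma_0$, which gives $x=0$. The feasible set is therefore a closed cone on which $s>0$ away from the origin, and the origin is strongly unique. $\square$

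**Remark 1.** A constraint of (4.3) violated by a given rational point can be found in polynomial time. Check the ordinary constraints first. The quadratic families are then convex quadratics in $t$. In $\lambda_i2^t+\alpha_it+\beta_i\ge0$, only polynomially many $t$ need to be examined. In $y_i\ge2^t(u_i+1-t)$, let $t_0$ be the least index with $2^{t_0}>|y_i|$. If the constraint holds at $t=0$ and fails at some $t>t_0$, then it fails at $t_0$.

The theorem can be restated for constraints of the kind studied in [1].

**Corollary 1.** *Let $G$ be a rational matrix with positive rational eigenvalues, and let $X_0,X_1$ be rational polyhedra. Deciding whether some $x\in X_0$ satisfies $G^tx\in X_1$ for all $t\in\mathbb N$ is TOWER-complete, even if the only eigenvalues are $1$ and $2$.*

**Proof:** The entries of $G^t$ are exponential polynomials, so Theorem 1 applies. Conversely, the shift $t\mapsto t+1$ acts on $V=\operatorname{span}\{1,t,t^2,2^t,t2^t\}$ with eigenvalues $1$ and $2$. Given a system from Theorem 2(i), let $G$ be the shift on $V^k$. Take $X_0=\{(p_j(x,\cdot))_j:x\in\mathbb R^n\}$, and let $X_1$ consist of the tuples of functions that are nonnegative at $0$. $\square$

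## 5. STABILITY OF STRONG UNIQUENESS

The definition of $\operatorname{int}\Pi_{SU}$ quantifies over arbitrary perturbations of infinitely many coefficients. We first show that finitely described perturbations suffice.

**Proposition 4.** *For exponential polynomial data, the set of problems with $\pi\in\operatorname{int}\Pi_{SU}$ belongs to $\Sigma^0_2$.*

**Proof:** A unique optimal solution $\overline x$ is rational. Indeed, let $\Lambda$ be the common zero set of those $\ell_{j\mu}$ that vanish at $\overline x$. Every nonzero $\ell_j^\Lambda$ is positive at $\overline x$, so $F\cap\Lambda$ coincides near $\overline x$ with a rational polyhedron. Thus $\overline x$ is the unique solution of a rational linear program.

Stability therefore requires that $\sigma$ be SS ([6, Theorem 3.1]) and that $F^*=\{\overline x\}$ for some rational $\overline x$. For given $\overline x$ these conditions are decidable, and we assume them. Put $X=\overline x+[-1,1]^n$. For a perturbed system $\sigma_1$ with solution set $F_1$, let

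$$
v_1(c^1)=\inf\{(c^1)'x:x\in F_1\cap X\}.
$$

By [5, Proposition 8], every $\pi_1$ close to $\pi$ has a nonempty optimal set contained in $X$, so $v_1(c^1)$ is its optimal value. Call $\sigma_1$ *$\delta$-flat* if

$$
v_1(c^1+c^2)\le v_1(c^1)+v_1(c^2)\quad\text{for all rational }c^1,c^2\in B(c,\delta). \tag{5.1}
$$

When $F_1\cap X\ne\emptyset$, the function $v_1$ is continuous, concave and positively homogeneous, so (5.1) means that it is affine on $B(c,\delta)$.

We claim that $\pi\in\operatorname{int}\Pi_{SU}$ if and only if, for some $\delta>0$, all the systems at distance less than $\delta$ from $\sigma$ are $\delta$-flat. If all nearby problems belong to $\Pi_{SU}$, then for fixed $\sigma_1$ the solution is a locally constant function of the objective. It is therefore constant on $B(c,\delta)$, and (5.1) holds. Conversely, let $x^1$ solve a nearby problem $\pi_1$. The function $c^2\mapsto(c^2)'x^1-v_1(c^2)$ is affine and nonnegative on $B(c,\delta)$ and vanishes at $c^1$, so it vanishes on the whole ball. Then $x^1$ is optimal for all objectives near $c^1$, which means that it is strongly unique.

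Call a perturbation of $\sigma$ *finite* if it replaces finitely many constraints by rational ones and lowers all the other right-hand sides by the same rational number. Let $\sigma_1$ be at distance less than $\varepsilon$ from $\sigma$, and put $R=\max_{x\in X}\|(x,-1)\|$. We define finite perturbations $\sigma^N$ as follows. For $t\le N$, take rational constraints that are within $1/N$ of those of $\sigma_1$ and are weaker on $X$. For $t>N$, lower the nominal right-hand sides by a rational number in $[R\varepsilon,2R\varepsilon]$.

Then $F_1\cap X\subset F^N\cap X$, and every cluster point of a sequence $x^N\in F^N\cap X$ lies in $F_1\cap X$. So the value functions of the $\sigma^N$ converge pointwise to $v_1$. Moreover, $\sigma^N$ is within $2R\varepsilon$ of $\sigma$ for large $N$. Hence the claim remains true if only finite perturbations are considered.

After reindexing, a finite perturbation has exponential polynomial data. It fails (5.1) if and only if there are rational $c^1,c^2\in B(c,\delta)$ and rationals $r_1,r_2$ such that $F_1\cap X$ meets both sets $\{(c^i)'x\le r_i\}$ but not $\{(c^1+c^2)'x\le r_1+r_2\}$. By Theorem 1, this last condition is decidable. So stability has the form "there exist rational $\overline x$ and $\delta$ such that a decidable condition holds for all finite perturbations and all rational $c^1,c^2,r_1,r_2$". $\square$

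We turn to the lower bound. The idea is to let the perturbation choose integers, through their reciprocals, and to let the optimal solution evaluate a Diophantine polynomial at them. The unbounded coefficients make this evaluation precise enough to survive the rest of the perturbation.

Let $\Theta=\{0\}\cup\{1/t:t=2,3,\dots\}$, and define

$$
\Phi(u,v):=\max_{\tau\in\Theta}\{2\tau u-\tau^2+\tau^5v\},\qquad
\varphi(u):=\Phi(u,0)=u^2-\operatorname{dist}(u,\Theta)^2 .
$$

The function $\varphi$ is nondecreasing and $1$-Lipschitz, it vanishes for $u\le0$, and $\varphi(u)/u^2\to1$ as $u\downarrow0$. Its positive breakpoints are the *midpoints* $\mu_t=\frac12\big(\frac1t+\frac1{t+1}\big)$, $t\ge2$. Its slope on the interval around $1/t$ is $2/t$. Since $\Theta\subset2\Theta$, the function

$$
\chi(u):=4\varphi(u/2)-\varphi(u)=\operatorname{dist}(u,\Theta)^2-\operatorname{dist}(u,2\Theta)^2
$$

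is nonnegative and vanishes on $\Theta$.

**Lemma 4.** *Let $u\in\mathbb R$, $|v|\le1$, $d\ge5$ and $e:\Theta\to[-1,1]$. The number*

$$
\sup_{\tau\in\Theta}\{2\tau u-\tau^2+\tau^5v+\tau^de(\tau)\}
$$

*belongs to $[0,2u^2]$, does not change if the supremum is restricted to $\tau\le3|u|$, and differs from $\Phi(u,v)$ by at most $(3|u|)^d$.*

**Proof:** The expression vanishes at $\tau=0$. As $\tau\le1/2$, it is at most $2\tau|u|-\frac34\tau^2$. This bound never exceeds $\frac43u^2$ and is negative for $\tau>3|u|$. The same holds with $e=0$, and the last assertion follows. $\square$

For $E\in\mathbb Z[z_1,\dots,z_m]$, let $Z(E)$ be the set of first coordinates of the zeros of $E$ in $\mathbb Z^m$. Put $l=m+1$, fix an integer $q\ge2+2\deg E$, and let $d=6+lq$. Writing $z_i=t_i-t_l$, define

$$
R(t_1,\dots,t_l,s_0):=1+z_1^2\big(E(z)^2-s_0\big).
$$

There are integer polynomials $P_0,P_1$, of degree at most $q$ in each variable, such that

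$$
(\tau_1\cdots\tau_l)^q\,R(1/\tau_1,\dots,1/\tau_l,s_0)=P_0(\tau)+s_0P_1(\tau).
$$

For $s=(s_0,s_1,\dots,s_l)$, consider the numbers and the maps

$$
y_0=\Phi(s_1,1)-\varphi(s_1),\qquad y_1=\Phi(s_1,s_0)-\varphi(s_1),\qquad M_i(y)=\tfrac12\big(\varphi(s_i+y)-\varphi(s_i)\big).
$$

For $b=0,1$, replace each monomial $\tau_{i_1}\cdots\tau_{i_r}$ of $P_b$, with $i_1\le\dots\le i_r$, by $M_{i_1}\circ\dots\circ M_{i_r}(y_b)$. Let $S(s)$ be the sum of the two resulting expressions, and put

$$
H(s):=S(s)+\sum_{i,j=1}^l\varphi(s_i-2s_j)+\sum_{i=1}^l\chi(s_i). \tag{5.2}
$$

We write $\overline s=\max\{s_1,\dots,s_l\}$. Notice that $s_0$ is not included.

**Lemma 5.** *(i) If $Z(E)$ is finite, there are $\kappa,\delta>0$ such that $H(s)\ge\kappa\,\overline s^{\,d-1}$ on $[0,\delta]^{l+1}$.*

*(ii) If $Z(E)$ is infinite, then $H$ takes negative values at points of $\mathbb R^{l+1}_+$ arbitrarily close to the origin.*

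**Proof:** Let $s\ge0$ be small. If $\overline s=0$, then $H(s)=0$, so assume $\overline s>0$. Lemma 4 gives $|y_0|,|y_1|\le(3\overline s)^5$, and $|M_i(y)|\le|y|$. Hence $S(s)=O(\overline s^{\,5})$. The other terms of (5.2) are nonnegative. We discuss three cases.

*Case 1: $s_j\le\overline s/4$ for some $j\ge1$.* The double sum is at least $\varphi(\overline s/2)$, so $H(s)$ is bounded below by a positive multiple of $\overline s^{\,2}$.

*Case 2: $s_j>\overline s/4$ for all $j\ge1$, and $|s_i-\mu_t|\le\overline s^{\,3}$ for some $i\ge1$ and some $t$.* Then $t$ is of exact order $1/\overline s$, and

$$
\operatorname{dist}(\mu_t,\Theta)=\frac1{2t(t+1)},\qquad \Big|\mu_t-\frac2{2t+1}\Big|=\frac1{2t(t+1)(2t+1)} .
$$

So $\operatorname{dist}(s_i,\Theta)$ is of exact order $\overline s^{\,2}$, whereas $\operatorname{dist}(s_i,2\Theta)=O(\overline s^{\,3})$. Thus $\chi(s_i)$, and with it $H(s)$, is bounded below by a positive multiple of $\overline s^{\,4}$.

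*Case 3: each $s_i$, $i\ge1$, exceeds $\overline s/4$ and is at distance greater than $\overline s^{\,3}$ from all the midpoints.* Let $\tau_i=1/t_i$ be the point of $\Theta$ nearest to $s_i$. Then $\overline s/5\le\tau_i\le2\overline s$. For $\tau\in\Theta$ with $\tau\le3\overline s$,

$$
(s_1-\tau)^2-(s_1-\tau_1)^2\ge2\overline s^{\,3}|\tau-\tau_1|,\qquad |\tau^5-\tau_1^5|\le5(3\overline s)^4|\tau-\tau_1| .
$$

Hence $\tau_1$ attains the maximum defining $\Phi(s_1,v)$ whenever $|v|\le1$, and so $y_0=\tau_1^5$ and $y_1=s_0\tau_1^5$. Moreover, $M_i(y)=\tau_iy$ for $|y|\le(3\overline s)^5$, because no midpoint is crossed. Therefore

$$
S(s)=\tau_1^5(\tau_1\cdots\tau_l)^q\,R(t_1,\dots,t_l,s_0). \tag{5.3}
$$

Suppose that $Z(E)$ is finite. If $E(z)\neq0$, then $R\ge1$. If $E(z)=0$, then $R=1-z_1^2s_0\ge1/2$ for $s_0$ small, uniformly in $z$. So (5.3) is at least $\frac12(\overline s/5)^{d-1}$, and (i) holds in all three cases.

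Suppose that $Z(E)$ is infinite. Take a zero $z$ with $|z_1|$ large, and put $s_0=2/z_1^2$. Then take $t_l$ much larger than $\|z\|$, and put $t_i=t_l+z_i$ for $i\le m$ and $s_i=1/t_i$ for $1\le i\le l$. This is Case 3, both sums in (5.2) vanish, and $R=-1$. So $H(s)<0$. $\square$

**Theorem 3.** *From $E\in\mathbb Z[z_1,\dots,z_m]$ one can compute an SS problem $\pi_E$ with polynomial data, whose strongly unique solution is the origin, with the following properties.*

*(i) If $Z(E)$ is finite, then $\pi_E\in\operatorname{int}\Pi_{SU}$, and the optimal solution is a Lipschitz function of the data on a neighborhood of $\pi_E$.*

*(ii) If $Z(E)$ is infinite, then arbitrarily small changes of $m+2$ right-hand sides produce problems with more than one optimal solution.*

*For fixed $m$ and a fixed bound on $\deg E$, these problems can be taken to differ in a single family of constraints, whose coefficients are affine in $t$.*

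**Proof:** *The problem.* Let $x_1,\dots,x_{l+1}$ stand for the inputs $s_0,\dots,s_l$. Introduce further variables $x_{l+2},\dots,x_N$, one for each evaluation of $\Phi$ or $\varphi$ in the definition of $H$, in order of evaluation. We include the evaluations for all monomials of degree at most $q$ in each variable, even those with coefficient zero.

The $i$-th evaluation is $\Phi(u_i(x),v_i(x))$. Here $u_i$ is a rational linear form in $x_2,\dots,x_{i-1}$, and $v_i$ is $0$, $1$ or $x_1$. Let $X(s)\in\mathbb R^N$ be the vector formed by the inputs $s$ and the exact values of the evaluations.

Let the integer $K$ be at least $1$ plus the largest absolute value of a coefficient of the $u_i$. Put

$$
w_i=(8K+1)^{N-i},\qquad \|x\|_w=\sum_{i=1}^Nw_i|x_i| .
$$

There is a rational linear form $h$ such that $h(X(s))$ is a fixed positive multiple of $H(s)$. We scale it so that $|h(x)|\le\frac12\|x\|_w$. The problem $\pi_E$ has variables $(x,r_1,r_2)$ and objective $w'x+r_1+r_2$. Its constraints, for $t=2,3,\dots$, are

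$$
tx_i\ge0\qquad(i\le l+1), \tag{5.4}
$$

$$
t^dx_i-2t^{d-1}u_i(x)+t^{d-2}-t^{d-5}v_i(x)\ge0\qquad(i>l+1), \tag{5.5}
$$

$$
tr_1\ge-1,\qquad tr_2\ge-1,\qquad t\big(h(x)+r_1+r_2\big)\ge-1 . \tag{5.6}
$$

A shift of the index puts this problem in the form (1.1). For fixed $m$ and $q$, only $h$ depends on $E$. Choosing $x_1,\dots,x_N,r_1,r_2$ successively large gives an SS point.

*Perturbations of (5.4) and (5.5).* Let $\pi_1$ be at distance at most $\varepsilon$ from $\pi_E$, where $\varepsilon\ge0$ is small. Divide its constraints of types (5.4) and (5.5) by $t$ and by $t^d$, respectively. They then read $x\ge G(x)$, componentwise, where

$$
G_i(x)=
\begin{cases}
\sup_{t\ge2}\ t^{-1}e_{it}(x), & i\le l+1,\\[2pt]
\sup_{t\ge2}\ \{2t^{-1}u_i(x)-t^{-2}+t^{-5}v_i(x)+t^{-d}e_{it}(x)\}, & i>l+1 .
\end{cases}
$$

The functions $e_{it}$ are affine and $\varepsilon$-Lipschitz, and $|e_{it}(0)|\le\varepsilon$. Thus

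$$
|G_i(x)-G_i(\widetilde x)|\le K\sum_{j<i}|x_j-\widetilde x_j|+\varepsilon\|x-\widetilde x\|,\qquad |G_i(0)|\le\varepsilon .
$$

Since $K\sum_{i>j}w_i\le w_j/8$, the map $G$ is a contraction of ratio $1/4$ for $\|\cdot\|_w$ when $\varepsilon\sum_iw_i\le1/8$. Its fixed point $x^1$ satisfies $\|x^1\|=O(\varepsilon)$.

If $x\ge G(x)$, then $w'(x-G(x))=\|x-G(x)\|_w\ge\frac34\|x-x^1\|_w$. Therefore

$$
w'(x-x^1)=w'(x-G(x))+w'\big(G(x)-G(x^1)\big)\ge\tfrac12\|x-x^1\|_w . \tag{5.7}
$$

*Perturbations of (5.6).* Dividing by $t$ and letting $t\to\infty$ shows that $r_1,r_2\ge0$ at every feasible point of $\pi_1$. Suppose that

$$
h(x^1)\ge0. \tag{5.8}
$$

Then the nominal constraints (5.6) have slack at least $1$ at $(x^1,0,0)$, so this point is feasible for $\pi_1$ when $\varepsilon$ is small. By (5.7), at any feasible point the perturbed objective exceeds its value at $(x^1,0,0)$ by at least $(\frac12-\varepsilon)\|(x-x^1,r_1,r_2)\|$. So (5.8) implies that $(x^1,0,0)$ is the strongly unique solution of $\pi_1$. For $\varepsilon=0$ we have $x^1=0$, and the origin is the strongly unique solution of $\pi_E$.

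*Proof of (i).* We verify (5.8). Let $s$ be the vector of the first $l+1$ coordinates of $x^1$. It is small, and it is nonnegative because $t^{-1}e_{it}(x^1)\to0$. For small $\varepsilon$ we have $|v_i(x^1)|\le1$ and $|e_{it}(x^1)|\le1$. Lemma 4 then gives, for $i>l+1$,

$$
0\le x_i^1\le2u_i(x^1)^2,\qquad \big|x_i^1-\Phi(u_i(x^1),v_i(x^1))\big|\le\big(3|u_i(x^1)|\big)^d .
$$

The forms $u_i$ do not involve $s_0$. So the first estimate gives $u_i(x^1)=O(\overline s)$, by induction on $i$. Since $\Phi$ is Lipschitz, a second induction gives

$$
\|x^1-X(s)\|=O(\overline s^{\,d}).
$$

The constants do not depend on $\pi_1$. By Lemma 5(i), there are $\kappa',C>0$ such that

$$
h(x^1)\ge\kappa'\,\overline s^{\,d-1}-C\,\overline s^{\,d}.
$$

As $\overline s=O(\varepsilon)$, (5.8) holds for all sufficiently small $\varepsilon$. Hence $\pi_E\in\operatorname{int}\Pi_{SU}$.

If $\pi_1,\pi_2$ are two such perturbations, with maps $G^1,G^2$ and fixed points $x^1,x^2$, then

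$$
\|x^1-x^2\|_w\le\tfrac43\|G^1(x^2)-G^2(x^2)\|_w=O(d(\pi_1,\pi_2)),
$$

which is the Lipschitz property.

*Proof of (ii).* By Lemma 5(ii), there are arbitrarily small $s\ge0$ with $h(X(s))<0$. In (5.4), replace the constraints with $t=2$ by $2x_i\ge2s_{i-1}$, and change nothing else. Now $x^1=X(s)$. By (5.6), (5.7) and the scaling of $h$, every feasible point satisfies

$$
w'x+r_1+r_2\ge w'x-h(x)\ge w'x^1-h(x^1).
$$

Equality holds at all the points $(x^1,r_1,r_2)$ with $r_1,r_2\ge0$ and $r_1+r_2=-h(x^1)>0$. These points are feasible, so they form a segment of optimal solutions. $\square$

**Theorem 4.** *For polynomial data, and also for exponential polynomial data, the set of problems with $\pi\in\operatorname{int}\Pi_{SU}$ is $\Sigma^0_2$-complete. For suitable fixed values of $n$, $k$ and the degree, it is already $\Sigma^0_2$-hard among SS problems with polynomial data whose strongly unique solution is the origin.*

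**Proof:** Membership is Proposition 4. Let $W_\nu$ be the $\nu$-th recursively enumerable subset of $\mathbb N$. By the Davis–Putnam–Robinson–Matiyasevich theorem [10] and the four-square theorem, there is an integer polynomial $U(\nu,z_1,\dots,z_m)$ such that $Z(U(\nu,\cdot))=W_\nu$ for all $\nu\in\mathbb N$. The set $\{\nu:W_\nu\text{ is finite}\}$ is $\Sigma^0_2$-complete [15, Chapter IV]. Apply Theorem 3 to $E=U(\nu,\cdot)$, with $q$ independent of $\nu$. $\square$

**Remark 2.** The same reduction shows the $\Sigma^0_2$-hardness of every property that holds in case (i) of Theorem 3 and fails in case (ii). This includes the stability of uniqueness, and the single-valuedness and Lipschitz continuity of the optimal set mapping around $\pi$. It makes no difference whether all the data, the pair $(b,c)$, or only $b$ is perturbed.

The last example illustrates the arithmetic information that a characterization of $\operatorname{int}\Pi_{SU}$ without LUB has to contain.

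**Example 2.** For $E=z_1^2-2z_2^2-1$, the problem $\pi_E$ is not stable, because Pell's equation has infinitely many solutions. For $E=z_1^2+2z_2^2-1$, it is stable. The two problems have the same objective and the same strongly unique solution, and they differ only in the form $h$ in (5.6). For $E=z_1^3+z_2^3+z_3^3-3$, we have $\pi_E\in\operatorname{int}\Pi_{SU}$ if and only if $3$ has only finitely many representations as a sum of three integer cubes.

## REFERENCES

[1] Ahmadi AA, Günlük O (2018) Robust-to-dynamics optimization. arXiv:1805.03682.

[2] Borwein JM, Wolkowicz H (1981) Regularizing the abstract convex program. *J. Math. Anal. Appl.* **83**: 495-530.

[3] Cánovas MJ, Klatte D, López MA, Parra J (2007) Metric regularity in convex semi-infinite optimization under canonical perturbations. *SIAM J. Optim.* **18**: 717-732.

[4] Caro S, Hantoute A (2026) Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions. arXiv:2602.12821.

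[5] Goberna MA, Lancho GA, Todorov MI, Vera de Serio VN (2011) On implicit active constraints in linear semi-infinite programs with unbounded coefficients. *Appl. Math. Optim.* **63**: 239-256.

[6] Goberna MA, López MA, Todorov MI (1996) Stability theory for linear inequality systems. *SIAM J. Matrix Anal. Appl.* **17**: 730-743.

[7] Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization.* Springer-Verlag, Berlin.

[8] Helbig S, Todorov MI (1998) Unicity results for general linear semi-infinite optimization problems using a new concept of active constraints. *Appl. Math. Optim.* **38**: 21-43.

[9] Karimov T, Kelmendi E, Ouaknine J, Worrell J (2022) What's decidable about discrete linear dynamical systems? arXiv:2206.11412.

[10] Matiyasevich YV (1993) *Hilbert's Tenth Problem.* MIT Press, Cambridge.

[11] Mazzanti S (2002) Plain bases for classes of primitive recursive functions. *Math. Log. Q.* **48**: 93-104.

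[12] Nürnberger G (1985) Unicity in semi-infinite optimization. In Brosowski B, Deutsch F (eds.), *Parametric Optimization and Approximation.* Birkhäuser, Basel, 231-247.

[13] Schmitz S (2016) Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* **8**: Article 3.

[14] Schrijver A (1986) *Theory of Linear and Integer Programming.* J. Wiley & Sons, Chichester.

[15] Soare RI (1987) *Recursively Enumerable Sets and Degrees.* Springer-Verlag, Berlin.

[16] Tarasov SP, Vyalyi MN (2008) Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.* **156**: 2070-2078.

[17] Tiwari A (2004) Termination of linear programs. In *Computer Aided Verification*, Lecture Notes in Comput. Sci. **3114**. Springer-Verlag, Berlin, 70-82.
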